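# A sharp sample size threshold for the solvability of a Mixed Logit sample average problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search method of Krejić and Krklec varies the sample size until it settles at a prescribed value $N_{max}$. Its convergence theorem for Mixed Logit models assumes bounded iterates. We show that a large $N_{max}$ can destroy both this boundedness and the solvability of the sample average problem. The example is their model with $r_k$ characteristics and two alternatives, which differ in every characteristic and are each chosen by half of the $r_a$ agents. The exact objective attains its minimum and has no other stationary points, although it does not identify the variances. Let $r_k\to\infty$, with $r_a$ and $N_{max}$ between $r_k^2$ and a fixed power of $r_k$. We find an explicit constant $\lambda_c\in(0.0589,0.0595)$ such that, with probability tending to one, the sample average problem has a global minimizer if $\limsup N_{max}r_k/r_a<\lambda_c$ and has none if $\liminf N_{max}r_k/r_a>\lambda_c$. In the second case the steepest descent version of the method diverges from an open set of starting points, provided that the initial sample size is at least $2\ln r_a$.

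**Key words:** sample average approximation, variable sample size, Mixed Logit, existence of solutions, phase transition

## 1 Introduction

We study the Mixed Logit estimation problem

$$\min_{x=(\mu,\sigma)\in\mathbb R^{2r_k}} f(x)=-\frac1{r_a}\sum_{i=1}^{r_a}\ln E\big(L_{i,j(i)}(x,\xi)\big). \tag{1}$$

All $r_a$ agents face the same alternatives. Alternative $j$ has the vector of characteristics $m_j\in\mathbb R^{r_k}$, and agent $i$ has chosen $j(i)$. The vector $\xi$ is standard normal. The probability $L_{i,j}(x,\xi)$ is proportional to $\exp(m_j^T(\mu+\sigma\circ\xi))$, where $\circ$ is the componentwise product. With $N$ independent draws for each agent, the sample average approximation (SAA) of (1) is

$$\min_{x\in\mathbb R^{2r_k}}\hat f_N(x)=-\frac1{r_a}\sum_{i=1}^{r_a}\ln\Big(\frac1N\sum_{s=1}^N L_{i,j(i)}(x,\xi^i_s)\Big). \tag{2}$$

Krejić and Krklec [13], building on [3], treat (2) with $N=N_{max}$ by a line search method with variable sample size. Their Theorem 5.1 gives stationarity of the accumulation points when the iterates are bounded and the lack of precision stays away from zero. They leave the choice of $N_{max}$ open. One may hope that a sufficiently large $N_{max}$ makes (2) solvable whenever (1) is, and makes the boundedness assumption unnecessary. We give an example in which the opposite happens, and we determine how large $N_{max}$ may be.

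Two lines of earlier work are relevant. The first compares sample problems with exact ones on bounded sets or near a regular solution. Convergence of SAA solutions, including Mixed Logit ones, is studied in [4], and a nonasymptotic comparison of landscapes on a ball is given in [16]. For regular identified models, Lee [14] shows that $N/\sqrt{r_a}\to\infty$ makes the simulation error negligible. The model tested in [13] is of a different kind, since it fits ten parameters to the market shares of five alternatives. For unidentified models, Chiou and Walker [8] showed through numerical examples that a small number of draws can produce estimates which look identified. Their observation is the closest one to our result, but it comes without a threshold.

The second line concerns existence of the maximum likelihood estimate in logistic regression. Existence fails exactly when the data are separable [1], and for Gaussian covariates there is a sharp transition [9, 5]. With two alternatives and $N=1$, problem (2) is such a regression. In our setting the data are far from separable, the objective is not convex, and its infimum is close to the minimum of (1). To our knowledge, no sharp existence threshold is known in this situation.

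Our example has two alternatives with equal market shares. The number of characteristics grows, and $r_a$ and $N$ grow polynomially with it; the precise assumptions are C1–C3 below. We prove that solvability of (2) is decided by

$$\lambda=\frac{N r_k}{r_a}. \tag{3}$$

Below the constant $\lambda_c\approx0.059$ defined in (10), solutions exist and all satisfy $\|(m_1-m_2)\circ\sigma\|<1$. Above it there is no solution. Lee's condition can hold on both sides, for instance when $r_a=r_k^4$. Throughout, a solution means a global minimizer; local minimizers are not excluded. The result is asymptotic and makes no claim about the particular five-alternative instance of [13], for which $\lambda=5$.

The proof has two parts. First we compute the best value of (2) at each scale of $\sigma$. For this we use the ground state formula for spherical spin glasses [7, 12] and the Lindeberg method as in [6]. Reducing a problem with many random constraints to a spin glass is an idea we take from [10]. This part shows only that solutions above the threshold would have to be large. The second part shows that any large candidate is strictly beaten by a point at infinity.

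Section 2 contains the assumptions and the tools. The constant $\lambda_c$ is computed in Section 3, and the main theorem is proved in Section 4. The last section applies it to the method of [13].

## 2 Preliminaries

We write $r=r_a$, $K=r_k$, $N=N_{max}$, and $n=rN$ for the total number of draws.

**C1** There are two alternatives, $z=m_1-m_2$ has no zero component, and each alternative is chosen by exactly $r/2$ agents.

**C2** The draws $\xi_s^i$ are independent standard normal vectors in $\mathbb R^K$.

**C3** $K\to\infty$, and $K^2\le r,N\le K^A$ for a fixed $A$.

These assumptions hold in the rest of the paper. "With high probability" (w.h.p.) means with probability tending to one, and $K$ is always taken large enough. The letters $c,C$ denote positive constants that do not depend on $K,r,N$ and may change from line to line. The letter $Z$ denotes a standard normal variable, with density $\varphi$. Note that $n\ge K^4$ and $\ln n\le 2A\ln K$.

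Put $y_i=1$ if agent $i$ chose the first alternative and $y_i=-1$ otherwise. Let $a=z^T\mu/2$ and $w=z\circ\sigma/2$. By C1, the pair $(a,w)$ ranges over $\mathbb R^{1+K}$, and

$$L_{i,j(i)}(x,\xi)=\tfrac12\big(1+y_i\tanh(a+w^T\xi)\big).$$

Hence $f=-\frac12\ln(P(1-P))$ with $P=\frac12(1+E\tanh(a+w^T\xi))$. Since $\partial P/\partial a>0$, the stationary points of $f$ are exactly the points with $a=0$, and all are global minimizers.

Let $\zeta$ have distribution function $(1+\tanh t)/2$, and set $\operatorname{sgn}0=-1$. We denote by $\mathcal G$ the class of functions

$$g(\xi)=E_\zeta\operatorname{sgn}(a+w^T\xi+\iota\zeta),\qquad \iota\in\{0,1\}.$$

For $\iota=1$ these are the *smooth elements* $\tanh(a+w^T\xi)$. For $\iota=0$ they are the *sign elements*, which represent points at infinity.

Number all draws as $\xi_1,\dots,\xi_n$, and let $y_j$ be the sign of the agent who owns draw $j$. The index $i$ always refers to agents and $j$ to draws. With $J(e)=e-\ln(1+e)$, define

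$$\bar g_i=\frac1N\sum_{s=1}^N g(\xi^i_s),\qquad S(g)=\sum_{j=1}^n y_jg(\xi_j),\qquad Q(g)=\sum_{i=1}^rJ(y_i\bar g_i),$$

$$\mathcal L(g)=\sum_{i=1}^r\ln(1+y_i\bar g_i)=\frac{S(g)}N-Q(g). \tag{4}$$

For smooth elements $\mathcal L(g)=r(\ln2-\hat f_N(x))$. So (2) is the problem of maximizing $\mathcal L$ over them, and $\mathcal L(0)=0$. A sign element with no draw on its boundary is a limit of smooth elements on the sample. Its value therefore does not exceed their supremum.

The logistic law is a normal scale mixture [2]. There is a random variable $\tau$, with finite mean and positive density on $(0,\infty)$, such that

$$\tanh t=E\operatorname{sgn}(t+\tau Z), \tag{5}$$

where $\tau$ and $Z$ are independent.

We write $Eg$ for the mean of $g(\xi)$ and put $d(g,h)=\frac12E|g-h|$. Let $g_\zeta,h_\zeta$ be the sign functions that define $g,h$. For fixed $\xi$ both are nondecreasing in $\zeta$ with values $\pm1$, so their difference does not change sign. Thus

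$$|g(\xi)-h(\xi)|=2P_\zeta\big(g_\zeta(\xi)\ne h_\zeta(\xi)\big). \tag{6}$$

**Lemma 2.1.** *Let $g,h\in\mathcal G$ have parameters $(a,w,\iota)$ and $(a,w+v,\iota')$, and let $\rho=\|w\|>0$.*

*(i) $d(g,h)\le C(\|v\|+|\iota-\iota'|)/\rho$.*

*(ii) Let $\iota=1$, $\iota'=0$, $\rho\ge1$ and $\|w+v\|\ge\rho/2$. If $|Eg|$ is below a small constant, then*

$$|a|/\rho+|Eh|\le C|Eg|,\qquad |Eg-Eh|\le C|Eg|(1+\|v\|)/\rho .$$

*Proof.* For (i) we may assume $\|v\|\le\rho/2$. Write $v=v_0w/\rho+v_\perp$ with $v_\perp\perp w$. Condition on $\zeta$ and on the part of $\xi$ orthogonal to $w$. The two signs differ only if the standard normal variable $w^T\xi/\rho$ lies between $-X/\rho$ and $-(X+Y)/(\rho+v_0)$, where $X=a+\iota\zeta$ and $Y=v_\perp^T\xi+(\iota'-\iota)\zeta$. Since $\varphi(t)$ and $t\varphi(t)$ are bounded, this has probability at most $C(|v_0|+|Y|)/\rho$. Take expectations and use (6).

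For (ii), we have

$$Eg=2\int_0^{a/\rho}E\varphi(u+\zeta/\rho)\,du,\qquad Eh=2\int_0^{a/\|w+v\|}\varphi(u)\,du .$$

The first formula gives $|Eg|\ge c\min\{1,|a|/\rho\}$. The integrands differ by at most $C/\rho$, and the upper limits by at most $2|a|\|v\|/\rho^2$. ■

We use the standard inequalities of high-dimensional probability as given in [18], together with the following relative approximation theorem.

**Lemma 2.2.** [15] *Let a class of sets have VC dimension $k$, and let $p,\epsilon,\delta\in(0,1/2]$. Take an i.i.d. sample of size at least $C(k\ln(1/p)+\ln(1/\delta))/(\epsilon^2p)$. With probability at least $1-\delta$, the empirical measure of every set $\Gamma$ in the class differs from $P(\Gamma)$ by at most $\epsilon\max\{p,P(\Gamma)\}$.*

A *basic set* is a subset of $\mathbb R^K$ given by one strict or weak affine inequality in $(\xi,\|\xi\|)$. Let $\mathcal C$ be the class of intersections of at most four basic sets. Its VC dimension is $O(K)$. Put

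$$\Omega(p)=\sqrt{nKp\ln(e/p)}+K\ln n\qquad(0\le p\le1),$$

and $\Omega(p)=\Omega(1)$ for $p>1$. This function is nondecreasing and concave. Finally, let $R=\|\xi\|/\sqrt K$, let $R_j$ be its value at $\xi_j$, and let $c_{jj'}$ be the cosine of the angle between $\xi_j$ and $\xi_{j'}$.

**Lemma 2.3.** *W.h.p. the following statements hold for all $\Gamma\in\mathcal C$ and $g,h\in\mathcal G$.*

*(a) $|S(1_\Gamma)|+|\sum_j1_\Gamma(\xi_j)-nP(\Gamma)|\le C\Omega(P(\Gamma))$.*

*(b) $|S(g)-S(h)|+\big|\sum_j|g(\xi_j)-h(\xi_j)|-2nd(g,h)\big|\le C\Omega(d(g,h))$, and $|\sum_jg(\xi_j)-nEg|\le C\sqrt{nK}$.*

*(c) $|\bar g_i-Eg|\le C\sqrt{K/N}$ for every $i$.*

*(d) $|R_j^{-1}-1|\le\epsilon$ and $|c_{jj'}|\le\epsilon$ for all $j\ne j'$, where $\epsilon=C\sqrt{\ln n/K}$.*

*(e) $\sum_{j\in I}(u^T\xi_j)^2\le C(K+|I|\ln n)$ for every index set $I$ and unit vector $u$.*

*(f) If $\sum_j\alpha_jy_j\xi_j=0$, then $\|\alpha\|_2\le C\sqrt{\ln n/K}\,\|\alpha\|_1$.*

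*Proof.* Apply Lemma 2.2 separately to the $n/2$ draws of each sign. Do this for every $p=2^{-k}\ge CK\ln n/n$, $k\ge1$, with failure probability $p^K$. This gives (a), because the two means cancel in $S$. Statement (b) follows from (a) by averaging over $\zeta$, using (6) and the concavity of $\Omega$. For (c), apply Lemma 2.2 to each agent with $p=1/2$ and $\delta=e^{-K}$, and average over $\zeta$.

Statements (d) and (e) follow by union bounds from Gaussian concentration of norms, angles and operator norms. Statement (f) is the usual estimate for the kernel of a Gaussian matrix; see [18, Section 9.4]. ■

The last tool is the ground state formula. Let $\chi(q)=\sum_{k\ge1}c_k^2q^k$. Denote by $d\chi'$ the measure on $[0,1)$ with distribution function $\chi'$, including an atom $\chi'(0)$ at zero. Define

$$\mathcal P(\chi)=\inf_\theta\ \frac12\Big(\int\theta\,d\chi'+\int_0^1\frac{dq}{\theta(q)}\Big), \tag{7}$$

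where $\theta$ ranges over continuous, nonnegative, nonincreasing, concave functions on $[0,1]$.

**Lemma 2.4.** [12, 7] *Let $\chi$ be a polynomial of the above form. Let $G$ be the centered Gaussian process on the unit sphere of $\mathbb R^K$ with covariance $\chi(u^Tu')$. Then $K^{-1/2}E\max_uG(u)\to\mathcal P(\chi)$.*

In these references the linear term is a deterministic external field. That form is equivalent to ours by rotation invariance and concentration of the Gaussian norm.

## 3 The Threshold

For $0\le b<\infty$ let $\phi_b(t)=\tanh(bt)$, and let $\phi_\infty=\operatorname{sgn}$. Let $c_k(b)$ be the coefficients of $\phi_b$ in the orthonormal Hermite basis, and put $\chi_b(q)=\sum_kc_k(b)^2q^k$. For unit vectors $u,u'$, the covariance of $\phi_b(u^T\xi)$ and $\phi_b(u'^T\xi)$ is $\chi_b(u^Tu')$. In particular, $\chi_\infty(q)=\frac2\pi\arcsin q$. By (5) and Mehler's formula,

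$$c_k(b)=c_k(\infty)\,E\Big(\frac b{\sqrt{b^2+\tau^2}}\Big)^k,\qquad\text{so}\qquad c_k(b)^2\le c_k(\infty)^2. \tag{8}$$

Define

$$\gamma(b)=\mathcal P(\chi_b),\qquad V(b)=\chi_b(1)=E\phi_b(Z)^2,\qquad D(b)=\chi_b'(1)=b^2E\operatorname{sech}^4(bZ),$$

the last one for finite $b$. The function $V$ increases strictly from $0$ to $1$. The two constants of the paper are

$$\gamma_\infty=\sqrt{\frac2\pi}\Big(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\Big)=2.18137\ldots \tag{9}$$

and

$$\lambda_c=\Bigg(\max_{0\le b\le1/2}\frac{E\operatorname{sech}^2(bZ)}{2\big(\gamma_\infty-b\sqrt{E\operatorname{sech}^4(bZ)}\big)}\Bigg)^2. \tag{10}$$

**Lemma 3.1.** *We have $\gamma(\infty)=\gamma_\infty$. For finite $b$ we have $\gamma(b)\le\sqrt{D(b)}$, with equality if $b\le1/2$. If $D(b)\ge1$, then also*

$$\gamma(b)\le\gamma_\infty-\frac2{\pi\sqrt{D(b)}}.$$

*Proof.* The integral of a nonnegative nonincreasing function does not decrease when the distribution function of the measure increases. Suppose that $\chi'(q)\ge q\chi'(q_0)/q_0$ on $[0,q_0]$. This comparison and the inequality between arithmetic and geometric means give

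$$\mathcal P(\chi)\ge\sqrt{q_0\chi'(q_0)}+\int_{q_0}^1\sqrt{\chi''(q)}\,dq. \tag{11}$$

For $\chi_\infty$ we have $\chi_\infty'=\frac2\pi(1-q^2)^{-1/2}$ and $\chi_\infty''=\frac2\pi q(1-q^2)^{-3/2}$. The ratio $\chi'_\infty(q)/q$ is minimal at $q_0=1/\sqrt2$, where it equals $\chi''_\infty(q_0)$. The function $\psi=q^{-1/2}(1-q^2)^{3/4}$ is decreasing, and

$$\frac{\psi''}\psi=\frac34\Big(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big)\le0\qquad\text{on }[q_0,1).$$

Hence $\theta_*(q)=\chi_\infty''(\max\{q,q_0\})^{-1/2}$ is admissible in (7), and it attains the right side of (11). With $q=\cos t$, that side equals $\sqrt{2/\pi}\,(1+\int_0^{\pi/4}\sqrt{\cot t}\,dt)=\gamma_\infty$.

A constant $\theta$ gives $\gamma(b)\le\sqrt D$. If $b\le1/2$, then $|\phi_b''|\le\phi_b'$, so $\chi_b''(1)=E\phi_b''(Z)^2\le D$. Convexity of $\chi_b'$ gives $\chi_b'(q)\ge qD$. Now (11) with $q_0=1$ gives equality.

If $D\ge1$, choose $q_1>1/\sqrt2$ with $\chi_\infty'(q_1)=D$. By (8), $\chi_b'\le\min\{\chi_\infty',D\}$. Using $\theta_*$ in (7) and the comparison above, we obtain

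$$\gamma_\infty-\gamma(b)\ge\frac12\int_{q_1}^1\sqrt{\chi_\infty''}\,dq\ge\frac1{\sqrt{2\pi}}\int_{q_1}^1\frac{q\,dq}{(1-q^2)^{3/4}}=\frac2{\pi\sqrt D}.\qquad■$$

We will see that the best normalized value of $\mathcal L$ at the scale $\|w\|=b$ is

$$\Psi_\lambda(b)=\gamma(b)-\frac{V(b)}{2\sqrt\lambda}.$$

The next lemma shows that at $\lambda_c$ a small scale and the infinite scale are tied.

**Lemma 3.2.** *We have $0.0589<\lambda_c<0.0595$. There is $b_c<1/2$ such that*

$$\Psi_{\lambda_c}(b)\le\Psi_{\lambda_c}(b_c)=\Psi_{\lambda_c}(\infty)\qquad\text{for all }b\in[0,\infty].$$

*Proof.* For finite $b$ put $s=\sqrt{D(b)}$ and

$$T(b)=\frac{1-V(b)}{2(\gamma_\infty-\gamma(b))}.$$

By Lemma 3.1 the denominator is positive and $\sqrt{\lambda_c}=\max_{[0,1/2]}T$. The displayed claim says that $T$ attains its global maximum at some $b_c<1/2$.

We use three estimates:

$$1-V\le\frac1{1+D},\qquad 1-V\le\frac4{3\pi D},\qquad D\ge\frac{b^2}{\sqrt{1+4b^2}}.$$

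The first follows from $V\ge c_1(b)^2=b^2(1-V)^2$ and $D\le b^2(1-V)$. The second follows from $\varphi\le(2\pi)^{-1/2}$, $\int\operatorname{sech}^2=2$ and $\int\operatorname{sech}^4=4/3$. The third follows from $\operatorname{sech}t\ge e^{-t^2/2}$.

For $s\le1.5$, the first estimate gives $T\le1/(2k(s))$, where $k(s)=(1+s^2)(\gamma_\infty-s)$. This cubic has a local minimum at $0.2851\ldots$ and a local maximum at $1.169\ldots$. It exceeds $2.050$ on $[0,1.5]$ and $2.066$ on $[0.4,1.5]$. For $s\ge1.5$, the second estimate and Lemma 3.1 give $T\le1/(3s)<0.223$. Thus $T^2<0.0595$ everywhere. If $b\ge1/2$, the third estimate gives $s>0.4$, and so $T<0.2421$.

Finally, let $s_0=\gamma_\infty-\sqrt{\gamma_\infty^2-1}=0.24271\ldots$. Since $V(1/2)\ge0.16/1.16>s_0^2$, there is $b<1/2$ with $V(b)=s_0^2$. As $D\ge V$, at this point

$$T(b)\ge\frac{1-s_0^2}{2(\gamma_\infty-s_0)}=s_0.$$

We have $s_0>0.2421$ and $s_0^2>0.0589$, which proves both claims. ■

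## 4 Existence analysis

The natural units for $\mathcal L$ and for the mean $Eg$ are

$$U=\frac{\sqrt{nK}}N,\qquad \nu=\Big(\frac Kn\Big)^{1/4}.$$

They satisfy $r\nu^2=U$, $r/N=U/\sqrt\lambda$ and $\nu\le K^{-3/4}$. The first two lemmas describe the two terms of (4).

**Lemma 4.1.** *The function $\gamma$ is continuous on $[0,\infty]$, and in probability*

$$\sup_{b\in[0,\infty]}\Big|\frac1{\sqrt{nK}}\sup_{\|u\|=1}S\big(\phi_b(u^T\xi)\big)-\gamma(b)\Big|\to0 .$$

*Proof.* The case $b=0$ is trivial. Fix $b\in(0,\infty]$ and a $\delta$-net $\mathcal U$ of the sphere with at most $(3/\delta)^K$ points. By Lemmas 2.1(i) and 2.3(b), restricting $u$ to $\mathcal U$ changes the normalized supremum by at most $C\sqrt{\delta\ln(1/\delta)}+o(1)$, w.h.p.

The vectors $X_j=(y_j\phi_b(u^T\xi_j))_{u\in\mathcal U}$ are independent and centered, with entries bounded by one. Fix $\beta>0$, put $\vartheta=\beta\sqrt{K/n}\le1$, and let

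$$\Phi(X)=\frac1{\beta K}\ln\sum_{u\in\mathcal U}e^{\vartheta X_u}.$$

Then $\Phi(X)$ is within $\ln(3/\delta)/\beta$ of $\max_uX_u/\sqrt{nK}$.

In $\Phi(\sum_jX_j)$, replace the summands one at a time by independent centered Gaussian vectors with the same covariance. Let $Y$ be the old or the new summand, and $X$ the sum of the others. Write $\langle\cdot\rangle$ for the average over $u$ with weights proportional to $e^{\vartheta X_u}$. For $t\in[0,1]$, the formula for the third cumulant and Jensen's inequality give

$$\Big|\frac{d^3}{dt^3}\Phi(X+tY)\Big|\le\frac{C\vartheta^3}{\beta K}\big\langle|Y_u|^3e^{|Y_u|}\big\rangle\big\langle e^{|Y_u|}\big\rangle .$$

The weights are independent of $Y$, so the product of the two averages has bounded mean. The Taylor terms up to order two have equal means for the old and the new summand. All replacements together therefore change $E\Phi$ by at most $C\beta^2\sqrt{K/n}=o(1)$.

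Since $\beta$ is arbitrary, the normalized maximum over $\mathcal U$ has mean $K^{-1/2}E\max_{\mathcal U}G+o(1)$, where $G$ is Gaussian with covariance $\chi_b$. By bounded differences its variance is $O(1/K)$.

Let $\chi^{(m)}$ be the truncation of $\chi_b$ at degree $m$, with Gaussian process $G^{(m)}$. Replacing $G$ by $G^{(m)}$ changes $K^{-1/2}E\max_{\mathcal U}$ by at most

$$C\sqrt{(\chi_b(1)-\chi^{(m)}(1))\ln(3/\delta)}.$$

By (8), $E(G^{(m)}(u)-G^{(m)}(u'))^2\le C\|u-u'\|$ uniformly in $m$. Dudley's inequality then allows us to return from $\mathcal U$ to the sphere with error $C\sqrt{\delta\ln(1/\delta)}$. Lemma 2.4 gives the limit $\mathcal P(\chi^{(m)})$.

Next, $\mathcal P(\chi^{(m)})\le\gamma(b)$. Near-minimizers in (7) for $\chi^{(m)}$ are uniformly bounded, because $\chi_b'(0)>0$. By Helly's theorem a subsequence converges pointwise, and its limit is admissible after a possible change at $q=1$. Fatou's lemma now gives $\mathcal P(\chi^{(m)})\to\gamma(b)$.

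Letting $K\to\infty$, then $m\to\infty$, then $\delta\to0$ proves convergence for fixed $b$. The map $b\mapsto\phi_b(Z)$ is continuous from $[0,\infty]$ to $L^1$. Lemma 2.3(b) therefore gives continuity of $\gamma$ and uniformity in $b$. ■

For a constant $B$, define

$$\mathcal G_B=\{g\in\mathcal G:|Eg|\le B\nu\},\qquad d_*(g,h)=d(g,h)+\frac{|Eg-Eh|}\nu+\frac Kn .$$

**Lemma 4.2.** *There is a constant $B_0$ such that, w.h.p., every $g\in\mathcal G$ with $\mathcal L(g)\ge0$ belongs to $\mathcal G_{B_0}$. For every fixed $B$, w.h.p. and uniformly over $g,h\in\mathcal G_B$,*

$$Q(g)=(1+o(1))\frac r{2N}\big(Eg^2+(N-1)(Eg)^2\big)+o(U), \tag{12}$$

$$|Q(g)-Q(h)|\le CU(1+\lambda^{-1/2})\big(d_*+K^{-1/5}\sqrt{d_*}\big),\qquad d_*=d_*(g,h). \tag{13}$$

*Proof.* We have $J(e)\ge e^2/4$ on $(-1,1]$. If $\mathcal L(g)\ge0$, then Lemma 2.3(b) gives $\sum_i\bar g_i^2\le4S(g)/N\le Cr\nu^2$. So the average of $g$ over all draws is $O(\nu)$. It differs from $Eg$ by $O(\nu^2)$, which proves the first claim.

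By Lemma 2.3(c), every $g\in\mathcal G_B$ satisfies $|\bar g_i|\le e_0:=B\nu+C\sqrt{K/N}$. Assumption C3 gives

$$e_0\le CK^{-1/2},\qquad e_0\nu\sqrt N\le C\big(\sqrt{K/r}+\nu\sqrt K\big)\le CK^{-1/4}. \tag{14}$$

We may thus replace $J$ by the function $\tilde J$ obtained by clipping its argument to $[-e_0,e_0]$. Its Lipschitz constant is at most $2e_0$.

Fix $g,h\in\mathcal G_B$ and put $\Delta_i=\tilde J(y_i\bar g_i)-\tilde J(y_i\bar h_i)$. Let $k=\lceil C_1K\ln n\rceil$ with $C_1$ a large constant, and let $\omega_i$ be independent random signs. Symmetrization and contraction, followed by the inequalities of Khinchin and Bernstein, give

$$\Big\|\sum_i(\Delta_i-E\Delta_i)\Big\|_{L^k}\le4e_0\Big\|\sum_i\omega_i(\bar g_i-\bar h_i)\Big\|_{L^k}\le Ce_0\Big(\nu d_*\sqrt{rk}+\frac{\sqrt{nd_*k}+k}N\Big).$$

Here we separated the mean of $g-h$ and used $E(g-h)^2\le4d_*$. Since $K/n\le d_*\le C$, (14) bounds the right side by $CK^{-1/4}(\ln n)U\sqrt{d_*}$. By Markov's inequality, with probability at least $1-e^{-k}$,

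$$\Big|\sum_i(\Delta_i-E\Delta_i)\Big|\le K^{-1/5}U\sqrt{d_*}. \tag{15}$$

We now estimate the means. By Hoeffding's inequality, clipping occurs for a fixed $g$ and $i$ with probability $O(e^{-K})$. Also,

$$E\bar g_i^2=\frac{Eg^2+(N-1)(Eg)^2}N,\qquad E\bar g_i^4\le C\Big(\nu^2+\frac1N\Big)^2,\qquad E(\bar g_i-\bar h_i)^2\le\nu^2d_*^2+\frac{4d_*}N .$$

Near zero, the derivative of $J(e)-e^2/2$ is $O(e^2)$. The Cauchy–Schwarz inequality therefore gives

$$|E\Delta_i|\le C(\nu^2+1/N)\big(d_*+\sqrt{d_*/N}\big)+Ce^{-K}.$$

Together with (15), this proves (13) for the fixed pair. We also have $E\tilde J(y_i\bar g_i)=\frac12(1+O(e_0))E\bar g_i^2+O(e^{-K})$. So (15) with $h=0$ proves (12) for the fixed $g$.

It remains to make the bounds uniform. By (6), $d$ is the $L^1$ distance between indicators of half-spaces in the variable $(\xi,\zeta)$. The VC covering bound gives an $n^{-2}$-net of $\mathcal G_B$ that contains $0$ and has at most $n^{CK}$ elements. For $C_1$ large, (15) holds w.h.p. for all pairs in this net. Passing to nearest net points at most doubles $d_*$. By Lemma 2.3(b), it changes $Q$ by at most

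$$Ce_0\frac{K\ln n}N=Ce_0(\ln n)\,U\sqrt{K/n}.$$

This error is absorbed in (12) and (13). ■

The next two lemmas exclude solutions with large $\|w\|$. Their proofs are deterministic on the events of Lemmas 2.3 and 4.2. In both, $g=\tanh(a+w^T\xi)$ is a supposed solution of (2) with $\rho=\|w\|\ge\rho_0$, where $\rho_0$ is a large constant. The other constants do not depend on $\rho_0$. We put

$$t_j=a+w^T\xi_j,\qquad p=\max\{1/\rho,K/n\},\qquad \ell=\ln(1/p),\qquad W=\sqrt{nKp}.$$

Since $\mathcal L(g)\ge0$, Lemmas 4.2 and 2.1 give $|a|/\rho\le C\nu$. The functions $\sqrt p\,\ell$ and $\sqrt p\,\ell^2$ increase for small $p$, and $p\ge K/n$. With the concavity of $\Omega$, this gives

$$\Omega(up)\le C(1+u)\ell W\quad(u\ge0),\qquad K\ln^2n\le C\ell^2W. \tag{16}$$

**Lemma 4.3.** *At such a solution, at least $c\,np\,\ell^{-7}$ draws satisfy $|t_j|\le4\ln\ell$.*

*Proof.* We first show that

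$$M:=\sum_je^{-2|t_j|}\ge\frac K{\ln^4n}. \tag{17}$$

Suppose not. For a draw $j$ of agent $i$, put $\pi_j=1/(1+y_i\bar g_i)\in[1/2,2]$ and $\alpha_j=\pi_j\operatorname{sech}^2t_j$. Stationarity in $w$ and $a$ gives

$$\sum_j\alpha_jy_j\xi_j=0,\qquad\sum_j\alpha_jy_jt_j=0. \tag{18}$$

At most $e^2M$ draws have $|t_j|\le1$. By Lemma 2.3(f) and the Cauchy–Schwarz inequality, their total weight in $\alpha$ is $o(\|\alpha\|_1)$.

Consider the sum of $\alpha_j|t_j|$ over the draws with $y_jt_j<-1$. It is at least the weight of those draws. By (18), it is also at least the weight of the draws with $y_jt_j>1$, minus $o(\|\alpha\|_1)$. So it is at least $\|\alpha\|_1/3$. Hence some draw $j_0$ has $y_{j_0}t_{j_0}=-T<-1$ and $T\alpha_{j_0}\ge\|\alpha\|_1/(3n)$. In particular, $M\le Cne^{-T}$.

Add $2Ty_{j_0}\xi_{j_0}/\|\xi_{j_0}\|^2$ to $w$, and call the new smooth element $g'$. The quantity $y_{j_0}t_{j_0}$ becomes $T$. By Lemma 2.3(d), every other $t_j$ changes by at most $4T\epsilon$. We claim that

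$$T^2\epsilon^2e^{8T\epsilon}M=o(1),\qquad T\epsilon e^{8T\epsilon}M\le C\sqrt K. \tag{19}$$

For $T\le2\ln n$ this follows from $M<K/\ln^4n$. For $T>2\ln n$ it follows from $M\le Ce^{-T/2}$.

The first two derivatives of $\tanh t$ are $O(e^{-2|t|})$. The second bound in (19) thus gives $\sum_i|\bar g'_i-\bar g_i|\le C\sqrt K/N$. Expanding the logarithms, we get

$$N(\mathcal L(g')-\mathcal L(g))\ge\sum_j\pi_jy_j\big(g'(\xi_j)-g(\xi_j)\big)-CK/N .$$

Subtract the first-order Taylor terms of the summands, whose total is zero by (18). By (19), the remainders with $j\ne j_0$ sum to $o(1)$. Therefore

$$N(\mathcal L(g')-\mathcal L(g))\ge2\pi_{j_0}(\tanh T-T\operatorname{sech}^2T)-o(1).$$

The expression in parentheses increases with $T$ and exceeds $0.3$ at $T=1$. This contradicts the optimality of $g$ and proves (17).

Suppose now that $np\ge K\ln^3n$. Then $p=1/\rho$, and the set $\{|a+w^T\xi|\le1\}$ has probability between $cp$ and $p$. Since $\ell W=o(np)$, Lemma 2.3(a) and (16) show that it contains at least $cnp$ draws.

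If $np<K\ln^3n$, then $\ell\ge\frac12\ln n$. For $u\ge1$, the same bounds show that at most $CuK\ln^3n$ draws have $|t_j|\le u$. The draws with $|t_j|>4\ln\ell$ thus contribute at most $C(\ln\ell)\ell^{-8}K\ln^3n=o(K/\ln^4n)$ to $M$. By (17), the number of remaining draws is at least $K/(2\ln^4n)\ge c\,np\,\ell^{-7}$. ■

**Lemma 4.4.** *Suppose that $\lambda\ge\lambda_c$. If the constant $\rho_0$ is large enough, then w.h.p. problem (2) has no solution with $\|w\|\ge\rho_0$.*

*Proof.* By (5), $g$ is nearly an average of random sign elements. We insert one gradient step into the random choice and show that the resulting sign element is better than $g$ on average.

*Step 1: weighted sums near the boundary.* Let $\|w'\|\ge\rho/2$, and let $X$ be either $a+w'^T\xi$ or $(a+w'^T\xi)/R$. Suppose that $|\psi(u)|+|\psi'(u)|\le Ce^{-|u|}$. Then, for every basic set $\Gamma$,

$$|S(\psi(X)1_\Gamma)|\le C\min\{\ell W,\Omega(P(\Gamma))\}. \tag{20}$$

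Indeed, $\psi(X)=\int\psi'(u)(1_{X>u}-1_{X>0})\,du$. By Lemma 2.3(d) we may insert the factor $1_{R\le2}$ without changing $S$. For each $u$ we then have, up to sign, the indicator of a set in $\mathcal C$ with probability at most $\min\{4|u|p,P(\Gamma)\}$. Lemma 2.3(a) and (16) give (20).

Let $\tilde\xi=\xi/R$. For every unit vector $\mathbf e$ and $k=1,2$, we also have

$$\big|S\big(\psi(X)(\mathbf e^T\tilde\xi)^k\big)\big|\le C\ell^2W. \tag{21}$$

It suffices to treat the positive part of $\mathbf e^T\tilde\xi$. Its $k$th power is $\int_0^\infty ku^{k-1}1_{\Gamma_u}du$, where $\Gamma_u=\{\mathbf e^T\tilde\xi>u\}$. This is a basic set, and $P(\Gamma_u)\le e^{-u^2/2}$ by the spherical cap bound. We split the integral into three ranges.

- For $u\le2\sqrt\ell$, the first bound in (20) gives $C\ell^2W$.
- For $2\sqrt\ell<u\le2\sqrt{\ln n}$, the second bound gives $C\sqrt{nK\ell}\,p+CK\ln^2n$.
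- For $u>2\sqrt{\ln n}$, only $CK\ln n$ draws are involved, by Lemma 2.3(a). By Lemma 2.3(e), they contribute at most $CK\ln^2n$.

Now (16) gives (21).

Finally, write $t=a+w^T\xi$ and use $\tanh(t/R)-\tanh t=\int_1^{1/R}t\operatorname{sech}^2(ut)\,du$. On the sample only $|u-1|\le\epsilon$ occurs. For each such $u$, apply (20) with $\Gamma=\{R<1/u\}$ or $\Gamma=\{R>1/u\}$. We obtain

$$|S(\tanh(t/R))-S(g)|\le C\epsilon\ell W. \tag{22}$$

*Step 2: the random sign element.* Let $\tau$ be as in (5), and let $Z_1,Z_2$ be standard normal vectors in $\mathbb R^K$, all three independent. We write $E'$ for expectation over these variables with the sample fixed. Put $v_k=\tau Z_k/\sqrt{2K}$ and

$$F_\tau(v)=\sum_jy_j\operatorname{erf}\Big(\frac{t_j+v^T\xi_j}{\tau R_j}\Big).$$

This is the mean over $Z_2$ of $S(\operatorname{sgn}(a+(w+v+v_2)^T\xi))$. By (5), $E'F_\tau(v_1)=S(\tanh(t/R))$.

For $\tau\in[1,2]$ and $\|v\|\le4$, (21) bounds the norms of the gradient and the Hessian of $F_\tau$ by $H:=C\ell^2W$. Let $\mathcal E$ be the event that $\tau\in[1,2]$ and $\|Z_1\|\le2\sqrt K$. On $\mathcal E$ we have $\|v_1\|<3$. Put $v_3=\nabla F_\tau(v_1)/H$ on $\mathcal E$ and $v_3=0$ otherwise, so that $\|v_3\|\le1$. Define

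$$h(\xi)=\operatorname{sgn}\big(a+(w+v_1+v_2+v_3)^T\xi\big).$$

The step $v_3$ does not depend on $Z_2$. Taylor's formula gives

$$E'S(h)\ge S(\tanh(t/R))+\frac1{2H}E'\big(1_{\mathcal E}\|\nabla F_\tau(v_1)\|^2\big). \tag{23}$$

*Step 3: the size of the gradient.* We use a Hermite expansion and entrywise powers of the Gram matrix, a device familiar from the analysis of neural networks [17]. Fix $\tau\in[1,2]$. Put $b_j=t_j/(\tau R_j)$ and $G_j=Z_1^T\xi_j/\|\xi_j\|$. Then

$$\nabla F_\tau(v_1)=\frac2{\tau\sqrt\pi}\sum_jy_j\,e^{-(b_j+G_j/\sqrt2)^2}\,\tilde\xi_j .$$

We have $Ee^{-(b+Z/\sqrt2)^2}=2^{-1/2}e^{-b^2/2}$. Differentiating in $b$ shows that the $k$th orthonormal Hermite coefficient of the $j$th exponential is

$$f_{jk}=(-1)^k(2^{k+1}k!)^{-1/2}\,\mathrm{He}_k(b_j)\,e^{-b_j^2/2},$$

where $\mathrm{He}_k$ is the monic Hermite polynomial for the normal law. The variables $G_j$ have correlations $c_{jj'}$, and $\tilde\xi_j^T\tilde\xi_{j'}=Kc_{jj'}$. Hence

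$$E_{Z_1}\|\nabla F_\tau(v_1)\|^2=\frac{4K}{\pi\tau^2}\sum_{k\ge0}\sum_{j,j'}y_jy_{j'}f_{jk}f_{j'k}\,c_{jj'}^{\,k+1}.$$

Every matrix $(c_{jj'}^{k+1})$ is positive semidefinite, by Schur's theorem. For $k\ge k_0=\lceil6A\rceil$ we have $n\epsilon^{k+1}\le1/2$, so its eigenvalues are at least $1/2$ by diagonal dominance.

Consecutive Hermite polynomials have no common zero, so $\mathrm{He}_{k_0}^2+\mathrm{He}_{k_0+1}^2\ge c$ on $\mathbb R$. Keeping these two values of $k$ and using Lemma 4.3, we get

$$E_{Z_1}\|\nabla F_\tau(v_1)\|^2\ge cK\sum_je^{-b_j^2}\ge cW^2\ell^{-7}e^{-64\ln^2\ell}.$$

The event $\|Z_1\|>2\sqrt K$ contributes at most $Cn^2Ke^{-cK}$, which is negligible by C3. Also, $\tau\in[1,2]$ has a fixed positive probability. Thus (22) and (23) give

$$E'S(h)-S(g)\ge W\big(e^{-C\ln^2\ell}-C\epsilon\ell\big). \tag{24}$$

*Step 4: return to the likelihood.* Except with probability $2e^{-cK}$, the distance from $w$ to the line spanned by $Z_1+Z_2$ is at least $3\rho/4$. In that case $\|w+v_1+v_2+v_3\|\ge\rho/2$. On the exceptional event we redefine $h=g$. This changes $E'S(h)$ by at most $4ne^{-cK}$.

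By Lemma 2.1, $h$ now always belongs to $\mathcal G_B$ for a constant $B$, and $E'd_*(g,h)\le Cp$. From (13), Jensen's inequality and $\lambda\ge\lambda_c$,

$$N\,E'|Q(h)-Q(g)|\le CW\big(\sqrt p+K^{-1/5}\big).$$

Combining this with (24) and $\epsilon\ell\le K^{-1/5}$, we find

$$N\big(E'\mathcal L(h)-\mathcal L(g)\big)\ge W\big(e^{-C\ln^2\ell}-Ce^{-\ell/2}-CK^{-1/5}\big).$$

Since $\ell\le2A\ln K$, we have $K^{-1/5}\le e^{-\ell/(10A)}$. So the right side is positive once $\ell$ exceeds a constant, which holds for $\rho_0$ and $K$ large.

Consequently $\mathcal L(h)>\mathcal L(g)$ with positive probability. Such an $h$ is a sign element, and almost surely no draw lies on its boundary. Some smooth element is therefore better than $g$, a contradiction. ■

We can now prove the main result.

**Theorem 4.1.** *Suppose that C1–C3 hold, and let $\lambda$ and $\lambda_c$ be given by (3) and (10).*

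*(i) If $\limsup\lambda<\lambda_c$, then w.h.p. problem (2) has a global minimizer, and every global minimizer satisfies $\|z\circ\sigma\|<1$.*

*(ii) If $\liminf\lambda>\lambda_c$, then w.h.p. problem (2) has no global minimizer, and $\|\sigma\|\to\infty$ along every minimizing sequence.*

*Proof.* Let $\mathcal L^*(b)$ be the supremum of $\mathcal L$ over the smooth elements of $\mathcal G_{B_0}$ with $\|w\|=b$. For such an element $g$, put $g^0=\tanh(w^T\xi)$. The difference $g-g^0$ does not change sign, so $E|g-g^0|=|Eg|=o(1)$. Hence $Eg^2=V(b)+o(1)$, and Lemma 2.3(b) gives $S(g)=S(g^0)+o(\sqrt{nK})$.

Lemma 4.1 and (12) now bound $\mathcal L^*(b)$ from above. Taking $a=0$ gives the matching lower bound. Thus w.h.p., uniformly in $b<\infty$,

$$\mathcal L^*(b)/U=\Psi_\lambda(b)+o(1+\lambda^{-1/2}). \tag{25}$$

In case (i), Lemma 3.2 gives, for all $b\ge1/2$,

$$\Psi_\lambda(b_c)-\Psi_\lambda(b)\ge\tfrac12\big(\lambda^{-1/2}-\lambda_c^{-1/2}\big)\big(V(1/2)-V(b_c)\big)\ge c(1+\lambda^{-1/2}).$$

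By (25), $\mathcal L^*(b)<\mathcal L^*(b_c)$ for all such $b$. Elements outside $\mathcal G_{B_0}$ have $\mathcal L<0=\mathcal L(0)$. The set of pairs $(a,w)$ with $\|w\|\le1/2$ and $g\in\mathcal G_{B_0}$ is compact. The maximum of $\mathcal L$ on this set is therefore global, and every maximizer has $\|w\|<1/2$. This proves (i).

In case (ii), take $\rho_0\ge1$ from Lemma 4.4. For $b\le\rho_0$, Lemma 3.2 gives

$$\Psi_\lambda(\infty)-\Psi_\lambda(b)\ge\tfrac12\big(\lambda_c^{-1/2}-\lambda^{-1/2}\big)\big(1-V(\rho_0)\big)\ge c.$$

By continuity of $\gamma$ and $V$, the same gap, halved, holds with a fixed finite scale in place of $\infty$. By (25) there is no solution with $\|w\|\le\rho_0$. Lemma 4.4 excludes all others.

The supremum of $\mathcal L$ is not attained at $0$, so it is positive. Every minimizing sequence of (2) therefore eventually lies in $\mathcal G_{B_0}$. If $w$ were bounded along a subsequence, then $a$ would be bounded too, and a limit point would give a solution. Hence $\|\sigma\|\to\infty$. ■

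## 5 Application to the variable sample size method

We consider Algorithm 1 of [13] with the negative gradient direction and the Mixed Logit adjustment from Section 5.2 of that paper. Only the following features are needed.

The initial sample size is $N_0=N_0^{min}$. Iteration $k$ uses the first $N_k$ draws of each agent. It finds a step length $\alpha_k\le1$ by Armijo backtracking with parameter $\eta$, and computes

$$dm_k=\alpha_k\|\nabla\hat f_{N_k}(x_k)\|^2,\qquad \varepsilon_\delta^{N_k}(x_k)=\frac{\alpha_\delta}r\Big(\sum_{i=1}^r\frac{\hat\sigma_i^2}{N_kP_i^2}\Big)^{1/2}.$$

Here $\alpha_\delta>0$ is a normal quantile, $\hat\sigma_i^2$ is the sample variance of $L_{i,j(i)}$, and $P_i\le1$ is the choice probability. The argument below applies whether $P_i$ is exact or simulated. If $dm_k<\nu_1\varepsilon_\delta^{N_k}(x_k)$, where $\nu_1\in(0,1)$ is a parameter, then $N_{k+1}=N_{max}$. If the gradient vanishes at a smaller sample while the lack of precision is positive, the sample size is raised to $N_{max}$ before a step is taken.

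**Theorem 5.1.** *Suppose that C1–C3 hold, that $\liminf\lambda>\lambda_c$, and that $2\ln r\le N_0^{min}\le N_{max}$. Then w.h.p. there is a nonempty open set of starting points from which this algorithm does not terminate, $N_k=N_{max}$ for all $k\ge1$, the lack of precision stays bounded away from zero, and $\|x_k\|\to\infty$.*

*Proof.* Let $f_*=\inf\hat f_N$. Along a minimizing sequence, $(a,w)$ tends to infinity. Take a subsequence whose directions converge. The vectors $(1,\xi_j)$ are almost surely in general position, so those orthogonal to the limit direction are linearly independent. A small perturbation of that direction therefore makes $y_j(a+w^T\xi_j)>0$ for these draws and preserves all other signs. We obtain a sign element $h$, with no draw on its boundary, whose value is the supremum of $\mathcal L$. Let $x^*$ be a corresponding parameter vector.

We may choose $h$ from the unordered samples of the agents. By Lemmas 4.2 and 2.3(c), at most $60\%$ of the draws of any agent lie on one side of its boundary. Given the unordered samples, the order of each agent's draws is uniform. So the probability that some agent has all of its first $N_0$ draws on one side is at most $2r(0.6)^{N_0}\to0$. Assume that this does not happen. Then, as $t\to\infty$, uniformly on the ball of radius $2$ about $tx^*$,

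$$\hat f_N\to f_*,\qquad\nabla\hat f_{N_0}\to0,\qquad\liminf\varepsilon_\delta^{N_0}>0. \tag{26}$$

Next, consider the level set $\Lambda=\{x:\hat f_N(x)\le f_*+\delta_0\}$ for small $\delta_0>0$. By Theorem 4.1 and Lemma 4.2, its points have $\|w\|\ge1$ and $g\in\mathcal G_{B_0}$. By Lemma 2.3(b),(c), the sample mean of $|g|$ is then at least $c$, while every $\bar g_i$ is $o(1)$. Thus $\sum_i\hat\sigma_i^2\ge cr$. It follows that $\varepsilon_\delta^N\ge\kappa$ on $\Lambda$, for some $\kappa>0$ independent of $\delta_0$.

The function $\hat f_N$ is smooth and definable in the real exponential field, so it has finitely many critical values [11]. None equals $f_*$, by Theorem 4.1. We can therefore choose $\delta_0<\eta\nu_1\kappa$ so small that $\Lambda$ contains no stationary point.

Let $x_0$ lie in the open unit ball about $tx^*$, with $t$ large. By (26), $x_1\in\Lambda$ and $N_1=N$. If $x_k\in\Lambda$ and $N_k=N$, the Armijo condition gives $x_{k+1}\in\Lambda$ and

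$$dm_k\le\delta_0/\eta<\nu_1\kappa\le\nu_1\varepsilon_\delta^N(x_k).$$

Hence $N_{k+1}=N$. From $k=1$ on, the run is the Armijo gradient method for $\hat f_N$ inside the closed set $\Lambda$. Every accumulation point of that method is stationary, and $\Lambda$ contains no such point. So the run does not terminate and $\|x_k\|\to\infty$. ■

Along these runs the directions satisfy assumption A5 of [13], the function values are bounded, and the lack of precision has the required lower bound. These properties therefore do not imply the boundedness assumed in [13, Theorem 5.1]. Nor can the stationary points in that theorem be replaced by solutions of (2) in this example. Above the threshold no sample size rule can produce a solution, because none exists.
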